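# 99%-effective basic cycles for the joint replenishment problem with correction factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deterministic joint replenishment problem in continuous time has two standard formulations. The first charges the major ordering cost in every basic cycle. The second, which is much harder to solve, uses a correction factor so that empty replenishments are free. We determine the exact worst-case ratio of their optimal values. For any number of items and a freely chosen basic cycle time it equals $3/\sqrt{6+2\sqrt2}=1.00967\ldots$, and it is attained with two items. An optimal basic-cycle policy is therefore more than 99%-effective among all policies that order each item at equal intervals. When unequal intervals are allowed as well, we show that the worst-case ratio lies between 1.0098 and 1.0187, which is below the classical guarantee of 1.0202.

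*Keywords:* Inventory; Joint replenishment; Correction factor; Worst-case analysis; Randomised rounding

## 1. Introduction

When several items are bought from one supplier, part of the cost of an order does not depend on its contents. This major ordering cost can be shared by ordering items together. The usual way to do so is to fix a basic cycle time and to order each item at an integer multiple of it. Some of the resulting ordering occasions may be used by no item, and one has to decide whether the major cost is charged for these.

Goyal [3] charged every occasion, which gives a problem that we denote by $(P)$. Dagpunar [2] introduced a correction factor for the empty occasions, which gives a problem $(P_c)$, and Goyal [4] argued against this correction. Wildeman, Frenk and Dekker [16] solved $(P)$ to any required precision by Lipschitz optimisation. They saw no comparable method for $(P_c)$, and proposed to use the solution of $(P)$ for that problem too. They assessed this solution instance by instance, by means of a convex relaxation $(R)$, and found gaps of up to 1.611%. Porras and Dekker [7] gave a solution method for $(P_c)$ and showed that its solutions do differ from those of $(P)$.

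Later work confirmed that the correction makes the problem difficult. For discrete time, Schulz and Telha [10] related it to integer factorisation, and Cohen-Hillel and Yedidsion [1] proved strong NP-hardness. Tuisov and Yedidsion [15] obtained the same hardness in continuous time. Segev gave approximation schemes, both for policies with constant cycle times [11] and for arbitrary policies [13]. These schemes do not tell us how much is lost by solving the simple problem $(P)$.

For a long time the only answer to that question came from power-of-two policies (Jackson, Maxwell and Muckstadt [6], Roundy [8,9]). These come within a factor $1/(\sqrt2\ln2)<1.0202$ of the relaxation, and so they are 98%-effective. The closest earlier result is due to Segev [12], who lowered the factor between $(P)$ and $(P_c)$ to 1.01915.

In this paper we show that the best possible factor between $(P)$ and $(P_c)$ is
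$$\rho:=\frac{3}{\sqrt{6+2\sqrt2}}=1.0096703\ldots$$
The gaps observed in [16] show that the relaxation cannot yield this bound. We therefore work directly with a solution of $(P_c)$. A cycle time that is not a multiple of the shortest one causes additional orders, and elementary number theory bounds their number from below. The cost of these orders pays for using, with a certain probability, a basic cycle of about half the usual length. On this finer grid the cycle times can be rounded more accurately. Averaging over the basic cycle time goes back to Roundy [8,9], and was formulated as randomised rounding by Teo and Bertsimas [14].

Section 2 formulates the problems and states the main theorem. Section 3 analyses random basic cycle times, and Section 4 proves the theorem. In Section 5 we consider policies with unequal ordering intervals, for which we obtain bounds but not the exact ratio. Section 6 concludes.

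## 2. Problem formulation

We use the model of [16], which rests on the following assumptions:

1. Every item has a constant, known demand rate.
2. All demand is met on time.
3. Orders arrive immediately.
4. Time is continuous and the horizon is infinite.

The notation is as follows, where all data are positive:

- $n$: number of items,
- $S$: major ordering cost,
- $s_i$: minor ordering cost of item $i$,
- $H_i$: half the product of the unit holding cost and the demand rate of item $i$,
- $T$: basic cycle time,
- $k_i$: number of basic cycles between two orders of item $i$.

If item $i$ is ordered every $x$ time units, its average cost is $\Phi_i(x)=s_i/x+H_ix$. This is minimal at $x_i^*=\sqrt{s_i/H_i}$. Let $\Delta(k)$ be the fraction of the integers that are divisible by at least one of $k_1,\dots,k_n$. The two problems are
$$(P)\qquad \inf\Big\{\frac ST+\sum_{i=1}^n\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Big\},$$
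$$(P_c)\qquad \inf\Big\{\frac{S\Delta(k)}T+\sum_{i=1}^n\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Big\}.$$
We write $v(P)$ and $v(P_c)$ for their optimal values. Clearly $v(P_c)\le v(P)$.

A policy is called *stationary* if it orders each item at equal intervals, with arbitrary real cycle times and starting times. The value $v(P_c)$ is the infimum of the average cost over all stationary policies.

To see this, call two items related if their cycle times have a rational ratio and their starting times differ by a rational multiple of these cycle times. Unrelated items share at most one order, so the order rate of the policy is the sum of the rates of the classes of related items. Within a class all orders lie on one grid. By a theorem of Rogers [5, Chapter V], a union of residue classes with given moduli has the smallest density when all residues are zero. Hence the rate of a class does not increase if all its items start at time zero. Finally, rescaling each class by a factor arbitrarily close to one makes all cycle times rational. This gives a solution of $(P_c)$ whose order rate is at most the sum of the rates of the rescaled classes.

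Our main result is the following.

**Theorem 1.** *Every instance satisfies $v(P)\le\rho\,v(P_c)$. There is an instance with two items for which equality holds.*

A solution of $(P)$ with relative error $\varepsilon$ is thus within a factor $\rho(1+\varepsilon)$ of the best stationary policy. Since $1.0004\rho<100/99$, the procedure of [16] with a precision of 0.04% always gives a 99%-effective solution of $(P_c)$. The correction factor never has to be evaluated.

## 3. Analysis of random basic cycle times

Introduce the functions
$$\varphi(y):=\tfrac12\Big(y+\frac1y\Big)=\cosh(\ln y),\qquad g(y):=\min_{k\in\mathbb N}\varphi(k/y).$$
The minimum is attained by $k$ when $y$ lies between the *breakpoints* $\sqrt{k(k-1)}$ and $\sqrt{k(k+1)}$ (compare Lemma 1 of [16]). Put $c_k:=k/\sqrt{1+1/k}$ and $m_k:=\varphi(\sqrt{1+1/k})$. From $k$ onwards, consecutive integers have ratio at most $1+1/k$, and so
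$$g(y)\le m_k\qquad\text{for } y\ge c_k. \tag{1}$$
We will need the values
$$c_2^2=\tfrac83,\quad c_3^2=\tfrac{27}4,\quad c_4^2=\tfrac{64}5,\qquad m_2<1.020621,\quad m_3<1.010363,\quad m_4<1.006231.$$

Since $\Phi_i(x)=\Phi_i(x_i^*)\varphi(x/x_i^*)$, problem $(P)$ amounts to minimising
$$F(T):=\frac ST+\sum_{i=1}^n\Phi_i(x_i^*)\,g(x_i^*/T).$$
Now let $T$ be a positive random variable, and define $G_T(z):=\mathbb E\,g(z/T)$. Then
$$v(P)\le \mathbb E F(T)=S\,\mathbb E[1/T]+\sum_{i=1}^n\Phi_i(x_i^*)\,G_T(x_i^*). \tag{2}$$

**Definition 1.** The random variable $T$ *covers* the cycle time $x$ with factor $\theta$ if $G_T(z)\le\theta\varphi(x/z)$ for all $z>0$.

In that case the term of item $i$ in (2) is at most $\theta\Phi_i(x)$, whatever the data of the item. The function $G_T$ is linear in the distribution of $T$. Hence, if two distributions cover $x$, any mixture of them covers $x$ with the corresponding average of their factors.

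**Lemma 1.**

*(a) If a random positive integer $k$ satisfies $\mathbb E[kT]\le\theta x$ and $\mathbb E[1/(kT)]\le\theta/x$, then $T$ covers $x$ with factor $\theta$.*

*(b) If $T$ covers $x$ with factor $\theta$, then it covers every positive integer multiple of $x$ with factor $\theta$.*

*(c) If $T$ covers $x$ with factor $\theta$ and $G_T\le\theta$ on $[x,\infty)$, then it covers every $x'\ge x$ with factor $\theta$.*

**Proof.** For (a), note that
$$G_T(z)\le\mathbb E\,\varphi(kT/z)=\tfrac12\big(\mathbb E[kT]/z+z\,\mathbb E[1/(kT)]\big)\le\theta\varphi(x/z).$$
For $j\in\mathbb N$ we have $g(jy)\le g(y)$. Thus $G_T(z)\le G_T(z/j)\le\theta\varphi(jx/z)$, which is (b). For (c), use $\varphi\ge1$ when $z\ge x$, and $\varphi(x/z)\le\varphi(x'/z)$ when $z<x$. □

The next lemma bounds averages of $g$. Let
$$\ell_k:=\ln(1+1/k),\qquad \eta_k:=2\sinh(\ell_k/2)-\ell_k=\frac1{\sqrt{k(k+1)}}-\ell_k .$$
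Numerically, $\eta_1<0.013960$, $\eta_2<0.002784$, $\eta_3<0.000994$ and $\eta_4<0.000464$.

**Lemma 2.** *For $y_0\ge c_k$ we have*
$$\int_{y_0}^{(1+1/k)y_0}(g(y)-1)\,\frac{dy}y\le\eta_k.$$

**Proof.** Substitute $u=\ln y$. The range of integration becomes an interval $J$ of length $\ell_k$ within the half-line $u\ge\ln k-\ell_k/2$. If $d(u)$ is the distance from $u$ to $\{\ln j:j\ge k\}$, then $g(e^u)\le\cosh d(u)$. On this half-line $d(u)\le\ell_k/2$.

Fix $a\in[0,\ell_k/2]$. The part of the half-line where $d(u)>a$ consists of intervals of length at most $\ell_k-2a$, separated by intervals of length at least $2a$. The interval $J$ either meets at most one of the former or contains one of the latter. In both cases $\{u\in J:d(u)>a\}$ has measure at most $\ell_k-2a$. Since this holds for every $a$,
$$\int_J\cosh d(u)\,du\le\int_{-\ell_k/2}^{\ell_k/2}\cosh u\,du=\ell_k+\eta_k. \qquad\square$$

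Let $U$ be the random variable for which $\ln U$ is uniform on $[-\ell_2/2,\ell_2/2]$. It satisfies
$$\mathbb E[U]=\mathbb E[1/U]=\zeta:=1+\eta_2/\ell_2=1.0068641\ldots$$

**Lemma 3.** *The variable $U$ covers $1$ and every $x\ge2$ with factor $\zeta$. Moreover, $G_U(z)\le1.0036$ for $z\ge4$.*

**Proof.** Lemma 1(a) and (b) show that $U$ covers 1 and 2. With $y_0=z/\sqrt{3/2}$ we have
$$G_U(z)=1+\frac1{\ell_2}\int_{y_0}^{3y_0/2}(g(y)-1)\frac{dy}y.$$
If $z\ge2$, then $y_0\ge c_2$ and Lemma 2 gives $G_U(z)\le\zeta$. So Lemma 1(c) applies. If $z\ge4$, apply Lemma 2 to $[y_0,4y_0/3]$ with $k=3$, and to $[4y_0/3,5y_0/3]$ with $k=4$. This gives $G_U(z)\le1+(\eta_3+\eta_4)/\ell_2<1.0036$. □

For cycle times between 1 and 2 we use a finite form of Roundy's power-of-two rounding.

**Lemma 4.** *Let $1=y_0<y_1<\dots<y_m<y_{m+1}=2$, and put*
$$w_j:=\sqrt{y_{j+1}/y_j}-\sqrt{y_j/y_{j+1}},\qquad W:=\sum_{j=0}^m w_j,\qquad\theta:=\frac1{\sqrt2\,W}.$$
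*Let $T$ take the value $T_j=\sqrt{y_jy_{j+1}/2}$ with probability $w_j/W$. Then $\mathbb E[1/T]=\theta$, and $T$ covers every $y_i$ with factor $\theta$. For $z\ge2$ we have*
$$G_T(z)\le\theta':=\max\{1.00803\,\theta,\ 1.0243\}.$$

**Proof.** We have $w_jT_j=(y_{j+1}-y_j)/\sqrt2$ and $w_j/T_j=\sqrt2\,(1/y_j-1/y_{j+1})$. Given $i$, take $k=2$ if $j<i$ and $k=1$ otherwise. The sums telescope to $\mathbb E[kT]=\theta y_i$ and $\mathbb E[1/(kT)]=\theta/y_i$. Thus Lemma 1(a) applies, and $i=0$ gives $\mathbb E[1/T]=\theta$.

For $2\le z\le2.27$ it follows that $G_T(z)\le\theta\varphi(1.135)<1.00803\,\theta$. For $z\ge2.27$ we have $z/T\ge2.27/\sqrt2$, and hence
$$g(z/T)\le\max\{\varphi(2\sqrt2/2.27),\ m_2\}<1.0243. \qquad\square$$

## 4. Comparing problems $(P)$ and $(P_c)$

Take any feasible solution of $(P_c)$, with cycle times $x_1,\dots,x_n$, and choose the time unit so that the smallest of these is 1. Then $X:=\{x_1,\dots,x_n\}$ is a set of rational numbers. Let $\lambda=\lambda(X)$ be the average number of points per time unit that are a multiple of some element of $X$. The cost of the solution is $S\lambda+\sum_i\Phi_i(x_i)$.

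Call a random basic cycle time $T$ *admissible* if
$$\mathbb E[1/T]\le\rho\lambda\quad\text{and}\quad T\text{ covers every }x\in X\text{ with factor }\rho. \tag{3}$$
By (2), the existence of an admissible $T$ implies that $v(P)$ is at most $\rho$ times the cost of the solution. We will construct one for every $X$. The construction depends mainly on the elements of $X$ in the open interval $(1,2)$.

### 4.1. Lower bounds on the order rate

For $x=p/q$ in lowest terms, the non-integer multiples of $x$ occur at rate
$$\delta(x):=\frac{q-1}p=\frac{1-1/q}{x}.$$
Hence $\lambda\ge1+\delta(x)$ for every $x\in X$. For $1<x<2$ we have $\delta(x)\ge\frac12$ unless $p=2q-1$. The exceptions are
$$x=\tfrac32,\ \tfrac53,\ \tfrac74,\ \tfrac95,\ \tfrac{11}6,\dots,\qquad\text{with}\qquad\delta(x)=\tfrac13,\ \tfrac25,\ \tfrac37,\ \tfrac49,\ \tfrac5{11},\dots \tag{4}$$

To combine several cycle times we use the Heilbronn–Rohrbach inequality [5, Chapter V]. It states that the integers divisible by none of the positive integers $q_1,\dots,q_j$ have density at least $\prod_i(1-1/q_i)$.

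**Lemma 5.** *Suppose that $X$ contains $x$ and $y$ with $1<x<y<2$. Then $\lambda\ge7/4$ if $x\ne3/2$, and $\lambda\ge12/7$ if $x=3/2$. If $X$ has three or more elements in $(1,2)$, then $\lambda\ge9/5$.*

**Proof.** Let $q$ be the denominator of $x$, and let $N\ge3$ be the numerator of $y/x$, both in lowest terms. The point $jx$ is an integer precisely when $q\mid j$, and it is a multiple of $y$ precisely when $N\mid j$. Therefore
$$\lambda\ge1+\delta(y)+\delta(x)(1-1/N). \tag{5}$$

First let $x<3/2$, so that $\delta(x)\ge\frac12$.

- If $N\ge6$, then (5) gives $\lambda\ge1+\frac13+\frac5{12}=\frac74$.
- If $N\le5$ and $y=\frac32$, then $x\in\{\frac98,\frac65\}$. Here $\delta(x)\ge\frac23$ and $N\ge4$, so $\lambda\ge1+\frac13+\frac12$.
- If $N\le5$ and $y\ne\frac32$, then $\delta(y)\ge\frac25$ and the last term of (5) is at least $\frac38$. The latter is clear for $N\ge4$. For $N=3$ we have $x<\frac43$, so $q\ge4$ and $\delta(x)\ge\frac9{16}$. Hence $\lambda\ge1+\frac25+\frac38>\frac74$.

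Next let $x\ge3/2$. Then $y/x<4/3$, so $N\ge5$.

- If $\frac32<x<\frac53$, then $\lambda\ge1+\frac25+\frac25$.
- If $x\ge\frac53$, then $\delta(y)\ge\frac37$, and $y/x<\frac65$ gives $N\ge7$. Hence $\lambda\ge1+\frac37+\frac{12}{35}>\frac74$.
- If $x=\frac32$ and $\delta(y)\ge\frac5{11}$, then $\lambda\ge1+\frac5{11}+\frac4{15}>\frac{12}7$.
- If $x=\frac32$ and $y=\frac74$, then $N=7$ and $\lambda\ge1+\frac37+\frac27=\frac{12}7$.
- If $x=\frac32$ and $y\in\{\frac53,\frac95\}$, then all common multiples of $x$ and $y$ are integers. Hence $\lambda\ge1+\frac13+\frac25>\frac{12}7$.

By (4) these cases are exhaustive.

Finally, let $1<x<y<w<2$ be elements of $X$. The numbers $w$, $w/x$ and $w/y$ are distinct and lie in $(1,2)$, so at most one of them has denominator 2. The multiples of $w$ that are not multiples of $1$, $x$ or $y$ therefore occur at a rate of at least $\frac1w\cdot\frac12\cdot\frac23\cdot\frac23>\frac19$. Hence $\lambda\ge\lambda(\{1,x,y\})+\frac19\ge\frac{12}7+\frac19>\frac95$. □

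### 4.2. Solutions with a high order rate

When $\lambda$ is large, we can afford to use the short basic cycle $U/2$ with high probability.

**Lemma 6.** *Let $y_1<\dots<y_m$ be the elements of $X$ in $(1,2)$. An admissible $T$ exists in each of the following cases:*

*(i) $\lambda\ge9/5$;*

*(ii) $m=2$ and $\lambda\ge7/4$;*

*(iii) $m=2$, $y_1=3/2$ and $\lambda\ge12/7$.*

**Proof.** Let $p$ be $\frac45$, $\frac34$ and $\frac57$ in the three cases, so that $1+p\le\lambda$. With probability $p$ take $T=U/2$, and otherwise draw $T$ as in Lemma 4.

By Lemma 3, $U/2$ covers every $x\ge1$ with factor $\zeta$, and $G_{U/2}\le1.0036$ on $[2,\infty)$. The mixture therefore covers $1,y_1,\dots,y_m,2$ with factor $p\zeta+(1-p)\theta$. It also satisfies $G_T\le1.0036\,p+(1-p)\theta'$ on $[2,\infty)$.

To bound $\theta$, write $w_j=2\sinh(d_j/2)$, where the numbers $d_j=\ln(y_{j+1}/y_j)$ add up to $\ln2$. We always have $W\ge\ln2$. In case (ii) convexity gives $W\ge6\sinh((\ln2)/6)$. In case (iii) we have $W\ge1/\sqrt6+\ln(4/3)$. This leads to the upper bounds in Table 1.

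*Table 1. Upper bounds in the proof of Lemma 6*

| Case | $p$ | $\theta$ | $\theta'$ | $p\zeta+(1-p)\theta$ | $1.0036p+(1-p)\theta'$ |
|---|---|---|---|---|---|
| (i) | 4/5 | 1.02014 | 1.0284 | 1.00952 | 1.00856 |
| (ii) | 3/4 | 1.01788 | 1.0261 | 1.00962 | 1.00923 |
| (iii) | 5/7 | 1.01606 | 1.0243 | 1.00950 | 1.00952 |

The last two columns are below $\rho$, so by Lemma 1(c) all of $X$ is covered with factor $\rho$. Moreover,
$$\mathbb E[1/T]=p\zeta+\big(p\zeta+(1-p)\theta\big)\le\rho(1+p)\le\rho\lambda.\qquad\square$$

### 4.3. One cycle time between 1 and 2

If $X$ has a single element $r$ in $(1,2)$, the order rate may be too low for Lemma 6. We then adapt the basic cycle to $r$.

**Lemma 7.** *Let $9/8\le r<2$. Put $\lambda_0=3/2$ if $r<5/3$, and $\lambda_0=7/5$ otherwise. There is a $T$ with $\mathbb E[1/T]\le\rho\lambda_0$ that covers $1$, $r$ and every $x\ge2$ with factor $\rho$.*

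**Proof.** A pair $(k,l)$ will stand for rounding the cycle time 1 to $kT$ and the cycle time $r$ to $lT$. Suppose that weights $a_{kl}\ge0$ satisfy
$$\sum a_{kl}=1,\qquad\sum a_{kl}\,\frac kl=\frac1r. \tag{6}$$
For each pair let $U_{kl}$ be either the constant 1 or the variable $U$. Choose
$$T=U_{kl}\sqrt{\frac r{kl}}\qquad\text{with probability}\qquad p_{kl}=\frac{\theta\,a_{kl}}{\mathbb E[U_{kl}]}\sqrt{\frac{rk}l},$$
where $\theta$ is such that the probabilities add up to one. By (6),
$$\mathbb E[kT]=\mathbb E[1/(kT)]=\mathbb E[lT/r]=\mathbb E[r/(lT)]=\theta,\qquad\mathbb E[1/T]=\theta\sum a_{kl}\,k.$$
In particular $\theta\ge1$, and $T$ covers $1$, $r$ and $2$ with factor $\theta$. It remains to choose the weights so that
$$\sum a_{kl}\,k\le\lambda_0,\qquad 1/\theta\ge1/\rho=0.99042\ldots,\qquad G_T\le\rho\ \text{ on }[2,\infty).$$

*Case A: $9/8\le r\le3/2$.* Take all $U_{kl}=1$ and
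$$a_{11}=\frac1r-\frac12,\quad a_{12}=1-\frac1r,\quad a_{23}=\frac32\Big(1-\frac1r\Big),\quad a_{22}=\frac3{2r}-1.$$
These weights are nonnegative, satisfy (6), and have $\sum a_{kl}k=3/2$. With $\kappa=\frac52-\sqrt{1/2}-\sqrt{3/2}=0.56814\ldots$ we find
$$1/\theta=\kappa/\sqrt r+(1-\kappa)\sqrt r\ge2\sqrt{\kappa(1-\kappa)}>0.9906.$$

*Case B: $3/2<r<2$.* Take $U_{12}=U$, $U_{11}=U_{23}=1$ and
$$a_{11}=\frac2r-1-\frac t3,\qquad a_{12}=2-\frac2r-\frac{2t}3,\qquad a_{23}=t,$$
where
$$t=\begin{cases}1/2&\text{if } r<5/3,\\ 2/5&\text{if } 5/3\le r\le30/17,\\ 6/r-3&\text{if } r>30/17.\end{cases}$$
These weights are nonnegative, satisfy (6), and have $\sum a_{kl}k=1+t\le\lambda_0$. Since $1/(\sqrt2\,\zeta)=0.702286\ldots$, we obtain
$$\frac1\theta=\sqrt r\Big(a_{11}+\frac{a_{12}}{\sqrt2\,\zeta}+t\sqrt{\tfrac23}\Big)\ge\frac{0.59542}{\sqrt r}+(0.40457+0.01497\,t)\sqrt r .$$

- For $t=1/2$, the arithmetic–geometric mean inequality shows that the right-hand side exceeds 0.9906.
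- For $t=2/5$, it is increasing for $r\ge5/3$, and it exceeds 0.9912 at $r=5/3$.
- For $t=6/r-3$, it equals $0.68524/\sqrt r+0.35966\sqrt r$, which exceeds 0.9928.

In Appendix A we verify for both cases that $G_T\le\rho$ on $[2,\infty)$. Lemma 1(c) then completes the proof. □

### 4.4. The cycle time 3/2

By (4), the value $r=3/2$ causes the fewest additional orders. This case determines $\rho$.

**Lemma 8.** *There is a $T$ with $\mathbb E[1/T]=4\rho/3$ that covers $1,\frac32,2,\frac52$ and every $x\ge3$ with factor $\rho$.*

**Proof.** Let $T$ take the values
$$T_1=\rho\,\frac{2+\sqrt2}4,\qquad T_2=\rho\,\frac{1+\sqrt2}2,\qquad T_3=\frac\rho2$$
with probabilities
$$p_1=\rho^2\,\frac{2+\sqrt2}9,\qquad p_2=\rho^2\,\frac{1+\sqrt2}9,\qquad p_3=\frac{\rho^2}3.$$
These add up to one by the definition of $\rho$. With $\beta=\rho^2(3+2\sqrt2)/18$ we have
$$(p_j/T_j)_{j}=\rho\,\big(\tfrac49,\tfrac29,\tfrac23\big),\qquad (p_jT_j)_{j}=\rho\,\big(\beta,\beta,\tfrac12-\beta\big).$$
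Thus $\mathbb E[1/T]=4\rho/3$. Three choices of the multiplier $k$ at $(T_1,T_2,T_3)$ give the following expectations.

| $k$ | $\mathbb E[kT]$ | $\mathbb E[1/(kT)]$ |
|---|---|---|
| $(1,1,2)$ | $\rho$ | $\rho$ |
| $(2,1,3)$ | $3\rho/2$ | $2\rho/3$ |
| $(3,2,5)$ | $5\rho/2$ | $53\rho/135<2\rho/5$ |

By Lemma 1(a) and (b), $T$ covers $1,\frac32,2,\frac52$ and $3$.

For $z\ge3.2$ we have $z/T_1\ge z/T_2\ge c_3$ and $z/T_3\ge c_4$. Since $p_3>\frac13$, inequality (1) gives $G_T(z)\le(2m_3+m_4)/3<\rho$.

For $3\le z\le3.2$, the arguments $z/T_1$, $z/T_2$ and $z/T_3$ stay within $(\sqrt{12},\sqrt{20})$, $(\sqrt6,\sqrt{12})$ and $(\sqrt{30},\sqrt{42})$ respectively. No breakpoint is crossed, so $G_T$ is convex on $[3,3.2]$. It is at most $\rho$ at both end points, and hence in between. Lemma 1(c) now applies with $x=3$. □

### 4.5. Proof of Theorem 1

We first show that every $X$ has an admissible $T$. Let $m$ be the number of elements of $X$ in $(1,2)$. If $m=0$, then $U$ is admissible by Lemma 3. If $m\ge2$, then Lemmas 5 and 6 apply. Now let $m=1$, and let $r$ be the element in $(1,2)$.

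1. If $r<9/8$, then either $r=10/9$ or the denominator of $r$ is at least 10. In both cases $\delta(r)\ge4/5$, and Lemma 6(i) applies.
2. If $r\ge9/8$ and $r\ne3/2$, then $\lambda\ge\lambda_0$ by (4), and Lemma 7 applies.
3. Suppose that $r=3/2$ and that $X$ contains some $x\in(2,3)$ other than $5/2$. At most half of the multiples of $x$ lie in $\frac12\mathbb Z$. Hence $\lambda\ge\frac43+\frac1{2x}>\frac32$, and Lemma 7 applies.
4. In the remaining case $X\subset\{1,\frac32,2,\frac52\}\cup[3,\infty)$ and $\lambda\ge\frac43$, and Lemma 8 applies.

Taking the infimum over the feasible solutions of $(P_c)$ gives $v(P)\le\rho\,v(P_c)$.

For the second statement, note that for a fixed vector $k$ the minimum over $T$ of the objective of $(P)$ is $2\sqrt{Q(k)}$, where
$$Q(k):=\Big(S+\sum_is_i/k_i\Big)\Big(\sum_iH_ik_i\Big). \tag{7}$$
Consider the instance
$$S=\frac{5\sqrt2-7}3,\quad s_1=\frac{4-2\sqrt2}3,\quad s_2=2-\sqrt2,\quad H_1=2-\sqrt2,\quad H_2=\sqrt2-1.$$
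It has $x_1^*=\sqrt{2/3}$ and $x_2^*=2^{1/4}$. As $T$ decreases from infinity to 0.35, the optimal vector $k$ runs through $(1,1)$, $(1,2)$, $(2,2)$ and $(2,3)$. The corresponding values of $Q$ are $1$, $1$, $1+S$ and $1$. For $T<0.35$ we have
$$F(T)\ge S/0.35+2\sqrt{s_1H_1}+2\sqrt{s_2H_2}>2.009.$$
Hence $v(P)=2$.

In $(P_c)$ the vector $(2,3)$ has $\Delta=2/3$. This lowers the product in (7) to
$$1-\frac S3(1+\sqrt2)=\frac{6+2\sqrt2}9=\rho^{-2}.$$
Therefore $v(P_c)\le2/\rho$, and equality holds by the first part. □

In this instance $k=(1,1)$ is optimal for $(P)$ and has no empty replenishments. So the factor $\rho$ remains sharp if an optimal solution of $(P)$ is afterwards evaluated with the correction factor.

## 5. Non-stationary policies

We now allow arbitrary order times and order quantities, starting from zero stock. Let $v^*$ be the infimum of the long-run average cost over all such policies. Roundy's results [8,9] give $v(P)\le\rho_0v^*$ with $\rho_0=1/(\sqrt2\ln2)=1.020139\ldots$ We show that this factor can be lowered, though not to $\rho$.

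Let $\ln V$ be uniform on $[-\ell_1/2,\ell_1/2]$, so that $\mathbb E[V]=\mathbb E[1/V]=\rho_0$. Let $Z$ be distributed as $V$ with probability $8/9$ and as $U$ with probability $1/9$. Then
$$\mathbb E[Z]=\mathbb E[1/Z]=\sigma:=(8\rho_0+\zeta)/9<1.0187.$$
To each gap $u$ between consecutive orders we will assign the random basic cycle $uZ$. An ordering interval of an item may consist of several gaps, and the next lemma deals with these together.

**Lemma 9.** *For positive numbers $u_1,\dots,u_m$ with sum $t$,*
$$\sum_{j=1}^m u_j\,G_Z(1/u_j)\le\sigma\,t\,\varphi(t).$$

**Proof.** Put $\psi(u):=u\,(G_Z(1/u)-\sigma)$. We have to show that $\sum_j\psi(u_j)\le\sigma(t-1)^2/2$.

We first bound $G_V$. By Lemma 2, $G_V(z)\le\rho_0$ for $z\ge1$. For $z\ge\sqrt6$, split the range of $z/V$ into a lower part of ratio $3/2$ and an upper part of ratio $4/3$. Lemma 2 then gives
$$G_V(z)\le1+(\eta_2+\eta_3)/\ell_1<1.00546.$$
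For $2\le z\le\sqrt6$, the range of $z/V$ lies in $[\sqrt2,\sqrt{12}]$. Integrating over this whole interval gives
$$G_V(z)\le1+(\eta_1/2+\eta_2+\eta_3/2)/\ell_1<1.01481.$$

Next we bound $G_U(z)$ for $z\ge1$. Using only powers of two as multipliers, $g(y)$ is at most $\cosh$ of the distance from $\ln y$ to $\ell_1\mathbb Z$, provided $y\ge1/\sqrt2$. As a function of $\ln y$, this bound has integral $1/\sqrt2$ over a period. Its integral over any interval of length $\ell_1-\ell_2=\ell_3$ is at least $1/\sqrt{12}$. Hence
$$G_U(z)\le(1/\sqrt2-1/\sqrt{12})/\ell_2<1.032.$$

We combine these bounds with Lemma 3, and with the fact that $Z$ covers 1 with factor $\sigma$. The result is
$$\psi(u)\le\begin{cases}-0.013\,u&\text{if } u\le1/\sqrt6,\\ -0.0019&\text{if } 1/\sqrt6<u\le1/2,\\ \min\{0.056(1-u)^2,\ 0.112(u-\tfrac12)^2,\ 0.0028\,u\}&\text{if } 1/2<u<1,\\ \sigma(u-1)^2/2&\text{if } u\ge1.\end{cases} \tag{8}$$

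Call $u_j$ large if $u_j>1/2$. Only large terms can be positive, so the claim is clear if there are none. Each large term satisfies $\psi(u)\le\sigma(u-\frac12)^2/2$. If there are at least two, their values $u-\frac12$ add up to at most $t-1$, and the claim follows. If there is exactly one large term $u$ and $u\ge1$, the claim follows from the last line of (8).

There remains the case of a single large term $u=1-d$ with $0<d<1/2$. Let $b$ be the sum of the other terms, so that $t-1=b-d$. Distinguishing $d\le0.2$ from $d\ge0.2$ in (8) shows that $\psi(u)\le0.00224$.

Suppose that some other term exceeds $1/\sqrt6$. If $d\ge1/3$, then $\psi(u)<0.0019$ and the whole sum is negative. If $d<1/3$, then $(b-d)^2/2>0.0027>\psi(u)$.

Otherwise all other terms are at most $1/\sqrt6$, and it suffices to show that
$$\psi(u)\le0.013\,b+(b-d)^2/2.$$
For $d\le0.013$ the right-hand side is at least $d^2/2$, which is enough. For $d\ge0.013$ it is at least $0.013d-0.0000845$. This linear function exceeds $0.056d^2$ at $d=0.013$ and at $d=0.2$, and hence in between. For $d\ge0.2$ it exceeds 0.00224. □

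**Theorem 2.** *Every instance satisfies $v(P)\le1.0187\,v^*$. There is an instance with three items for which $v(P)>1.0098\,v^*$.*

**Proof.** Take any policy and any horizon $\tau$. The orders placed in $[0,\tau)$ divide $[0,\tau]$ into gaps $u_j$, and the major cost is paid once for each gap. Since $v(P)\le\mathbb E F(u_jZ)$ for every $j$,
$$\tau\,v(P)\le\sum_j\sigma S+\sum_i\Phi_i(x_i^*)\sum_ju_j\,G_Z(x_i^*/u_j).$$
Consider an interval of length $L$ that runs from an order of item $i$ to its next order, or to $\tau$. On this interval the policy pays at least $s_i+H_iL^2$ for the item. Apply Lemma 9 to the gaps in the interval, divided by $x_i^*$. It shows that their terms for item $i$ add up to at most $\sigma L\,\Phi_i(L)=\sigma(s_i+H_iL^2)$. Hence $\tau v(P)$ is at most $\sigma$ times the cost of the policy on $[0,\tau]$, which proves the first statement.

For the second statement take
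$$S=366,\qquad (s_1,s_2,s_3)=(1,1700,3180),\qquad (H_1,H_2,H_3)=(3,10,10).$$
For $T\ge5.33$ the optimal vector $k$ is one of $(1,1,1)$, $(1,1,2)$, $(1,2,2)$ and $(1,2,3)$. The values of $Q$ in (7) are 120681, 120681, 120701 and 120681. For $T<5.33$ we have
$$F(T)\ge366/T+3T+2\sqrt{17000}+2\sqrt{31800}>702.$$
Hence $v(P)=2\sqrt{120681}>694.78$.

Now repeat the following schedule with period $72c$:

- order item 1 at times $0,\ 23c,\ 36c,\ 49c$;
- order item 2 at times $0,\ 23c,\ 49c$;
- order item 3 at times $0,\ 36c$.

One period costs $12928+47448c^2$. For the best $c$ the average cost is $2\sqrt{12928\cdot47448}/72<687.98$, and $694.78/687.98>1.0098$. □

## 6. Conclusions

We determined how much can be gained by correcting for empty replenishments in the continuous-time joint replenishment problem. The optimal value without correction exceeds the optimal value with correction by at most a factor $3/\sqrt{6+2\sqrt2}$, or about 0.967%. The worst case occurs with two items ordered every two and every three basic cycles, and adding items never makes it worse. The one-dimensional search of [16] therefore solves the strongly NP-hard problem $(P_c)$ with a guaranteed effectiveness above 99%.

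Against non-stationary policies the worst-case ratio is strictly larger. We showed that it lies between 1.0098 and 1.0187, and its exact value remains open.

## Appendix A. Long cycle times in Lemma 7

We verify that the variables $T$ constructed in Lemma 7 satisfy $G_T(z)\le\rho$ for $z\ge2$.

**Case A.** With $\xi=z/\sqrt r$ we have
$$G_T(z)=p_{11}\,g(\xi)+p_{12}\,g(\sqrt2\,\xi)+p_{23}\,g(\sqrt6\,\xi)+p_{22}\,g(2\xi).$$
The vector $p=(p_{11},p_{12},p_{23},p_{22})$ is obtained by normalising a vector that is affine in $1/r$. On any interval of values of $r$ it is therefore a convex combination of its values at the end points. Rounded upwards, we have
$$p(\tfrac98)=(0.4151,\ 0.0839,\ 0.1453,\ 0.3558),$$
$$p(\tfrac43)=(0.2914,\ 0.2061,\ 0.3569,\ 0.1457),$$
$$p(\tfrac32)=(0.2057,\ 0.2908,\ 0.5037,\ 0).$$

For $\xi\ge\sqrt7$, inequality (1) gives $G_T\le0.4151\,m_3+0.5849\,m_4<1.008$. At $z=2$ we have $G_T\le\theta\le\rho$. Between breakpoints $G_T$ is convex, so it remains to check the breakpoints with $4/r\le\xi^2<7$. These are among $\xi^2=3,\frac{10}3,5,6$, and the first is in range only if $r\ge4/3$. Table 2 gives the resulting bounds, all of which are below $\rho-1=0.967\ldots\%$.

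*Table 2. Upper bounds on the excess over 1, in percent*

| $\xi^2$ | $g(\xi)$ | $g(\sqrt2\xi)$ | $g(\sqrt6\xi)$ | $g(2\xi)$ | Range of $r$ | $G_T$ |
|---|---|---|---|---|---|---|
| 3 | 1.037 | 2.063 | 0.174 | 1.037 | $[4/3,3/2]$ | 0.941 |
| 10/3 | 0.416 | 1.128 | 0.624 | 0.416 | $[9/8,3/2]$ | 0.730 |
| 5 | 0.624 | 0.139 | 0.416 | 0.624 | $[9/8,3/2]$ | 0.624 |
| 6 | 2.063 | 1.037 | 0 | 0.021 | $[9/8,3/2]$ | 0.951 |

**Case B.** Let $z\ge2$. We bound the conditional expectation of $g(z/T)$ for each pair.

- For the pair $(1,2)$ it is $G_U(z/\sqrt{r/2})\le\zeta$, by Lemma 3.
- For the pair $(1,1)$ the argument of $g$ is at least $2/\sqrt r$. The value is thus at most $\max\{\varphi(\sqrt r),m_2\}=\varphi(\sqrt r)$.
- For the pair $(2,3)$ the argument is at least $\sqrt{24/r}$. By (1) the value is at most $m_3$, and it is at most $m_4$ if $r\le30/17$.

Recall that $p_{23}=\theta t\sqrt{2r/3}$ and $1\le\theta\le\rho$. If $r>30/17$, then $p_{11}=0$ and $p_{23}<1/2$, so that $G_T(z)\le(\zeta+m_3)/2<1.0087$.

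For $r\le30/17$ the three bounds give
$$G_T(z)\le\zeta+\theta\,a_{11}B(r)-p_{23}(\zeta-m_4),\qquad B(r):=\frac{r+1}2-\zeta\sqrt r. \tag{A.1}$$
Here $\zeta-m_4>0.00063$, and $B$ is positive, increasing and convex for $r\ge3/2$.

If $r=\frac32+d$ with $0<d<\frac16$, then convexity gives $a_{11}\le\frac16-0.8d$ and $B(r)\le0.01685+0.1d$. The product of these two bounds is below 0.00285. Since $p_{23}\ge\frac12$, (A.1) yields $G_T(z)<1.0095$.

If $5/3\le r\le30/17$, then $a_{11}\le\frac1{15}$, $B(r)<0.0449$ and $p_{23}>0.42$. Now (A.1) yields $G_T(z)<1.00963<\rho$. □
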